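# A spectral law for adversarially robust and differentially private training

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a limit on the robustness of differentially private training that holds on every dataset. Take any network whose first layer is fully connected, and train it from an isotropic initialization with DP-SGD, with or without $\ell_2$ adversarial training. Replacing the low-variance principal components of a typical input by white noise then barely changes its distance to the decision boundary. With $n$ examples in $d$ dimensions and privacy parameter $\mu$, predictions that resist perturbations of size $c$ can use only components whose variance is at least about $c\sqrt d/(n\mu)$. Depth, width and the clipping norm do not enter. A converse shows that components above this threshold can be used. For data with a noise floor, the law extends to every $(\epsilon,\delta)$-private learner that does not know the orientation of the low-variance components in advance. The main step is a new bound on how much adaptive noisy gradients reveal about that orientation.

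## 1 Robust accuracy on an arbitrary dataset with noisy gradient descent

Fix a training set $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and labels in a finite set. Fix a test distribution $\mathcal D$ with $\mathbb E\|x\|^2\le1$, which may be the empirical distribution of the training set. The robust accuracy $\mathrm{Acc}_c(f)$ is the probability under $\mathcal D$ that $f(x+\delta)=y$ for all $\|\delta\|\le c$. Vector norms are Euclidean and all maps are measurable.

Hayes, Balle and Kumar [1] argued, from upper bounds for logistic regression and from experiments, that privacy makes robust learning harder as $d$ grows. We prove a lower bound of this kind for all data, and identify which features are lost.

**Training.** A *noisy gradient method* draws a data-independent seed $Y_0$. For $t=1,\dots,T$ it computes

$$
Y_t=\sum_{i\in B_t}g_{t,i}(Y_0,\dots,Y_{t-1};x_i,y_i)+\sigma k_t\xi_t,\qquad \|g_{t,i}\|\le k_t .
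$$

The $\xi_t$ are independent standard Gaussian vectors, and each example joins the batch $B_t$ independently with probability $q$. The output classifier $f$ is any function of $Y=(Y_0,\dots,Y_T)$. The maps $g_{t,i}$ are arbitrary, so this covers DP-SGD [2] and DP-Adam with any model, loss and inner attack.

Put $\mu=q\sqrt T/\sigma$. For $q=1$ this is the Gaussian differential privacy parameter [3]. For $q<1$ it is at most the usual central-limit parameter [4].

A method is *equivariant* if, for every rotation $O$, training on $(Ox_i,y_i)$ gives a classifier $f$ such that $f\circ O$ has the same law as the classifier trained on $(x_i,y_i)$. DP-SGD is equivariant for any network $\Phi(Wx;\theta)$ when $W$ has an isotropic Gaussian initialization. To see this, replace $W$ by $WO^\top$ and rotate its noise in the same way. Activations, gradient norms and clipping factors are unchanged [5, 6]. The same coupling covers momentum, weight decay and $\ell_2$ adversarial training.

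**Head and tail.** Let $H\subset\mathbb R^d$ be any subspace of codimension $D\ge3$, typically the span of the leading principal components. Let $P_H$ project onto $H$, put $Q=I-P_H$, and call $Qx$ the *tail* of $x$. Set $u_i=Qx_i/\|Qx_i\|$, with $u_i=0$ if $Qx_i=0$. Define

$$
\lambda=\big\|\mathbb E_{\mathcal D}\,Qxx^\top Q\big\|_{\rm op},\qquad
\kappa=\Big\|\frac1n\sum_iu_iu_i^\top\Big\|_{\rm op},\qquad
\kappa'=\kappa+\frac{1-q}{4qn}.
$$

Let $\mathcal G\cong SO(D)$ be the group of rotations that fix $H$ pointwise. The *margin* of $f$ is

$$
F(x,y)=\operatorname{dist}(x,\{f\ne y\})-\operatorname{dist}(x,\{f=y\}),
$$

truncated to $[-1,1]$. Let $\bar F(x,y)=\mathbb E_{R}F(Rx,y)$ with $R$ uniform on $\mathcal G$. This is the average margin after the tail of $x$ is replaced by white noise of the same length.

**Theorem 1.** *Run any noisy gradient method on $(Ox_i,y_i)_{i\le n}$, with $O$ uniform on $\mathcal G$. For an independent $(x,y)\sim\mathcal D$,*

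$$
\Big(\mathbb E\big[F(Ox,y)-\bar F(x,y)\big]^2\Big)^{1/2}\le
\Delta:=\frac{1+4n\mu\sqrt{\kappa'\lambda}}{\sqrt{D-1}}. \tag{1}
$$

*If the method is equivariant, then (1) holds with $O=I$, that is, on the given data.*

Let $\mathrm{Acc}^*_c(H)$ be the best robust accuracy of any classifier that sees only $P_Hx$ and $\|x\|$.

**Corollary 2.** *For an equivariant noisy gradient method and $0<t\le c\le1$,*

$$
\mathbb E\,\mathrm{Acc}_c(f)\le \mathrm{Acc}^*_{c-t}(H)+\Delta^2/t^2 .
$$

*For any other noisy gradient method, the same holds when training and test inputs are rotated by a common uniform $O\in\mathcal G$.*

Both statements are proved in Appendix A. They have three main consequences.

**Robust predictions use only high-variance components.** Let $\mathcal D$ be the training distribution and $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$. Let $H$ be spanned by the top $m\le d/2$ eigenvectors of $\hat\Sigma$, so that $\lambda$ is the next eigenvalue. If every tail has length at least $\omega$, then $\kappa\le\lambda/\omega^2$. For full batches, or batches of expected size at least $\omega^2/\lambda$, we get

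$$
\Delta=O\!\left(\frac{1+n\mu\lambda/\omega}{\sqrt d}\right).
$$

So when $c\gg1/\sqrt d$, all components with

$$
\lambda\ll\omega\,\frac{c\sqrt d}{n\mu} \tag{2}
$$

can be discarded together, at a cost of $o(c)$ in radius and $o(1)$ in accuracy. This holds even if they carry most of the input's norm and separate the classes perfectly.

**Adversarial examples appear on every normalized dataset.** Take unit-norm inputs, full batches and $H=\{0\}$. Let $p_{\max}$ be the frequency of the most common label. The robust training accuracy satisfies

$$
\mathbb E\,\mathrm{Acc}_c(f)\le p_{\max}+\frac{\big(1+4n\mu\|\hat\Sigma\|_{\rm op}\big)^2}{c^2(d-1)}. \tag{3}
$$

For $c\gg1/\sqrt d$, beating a constant classifier by a fixed amount therefore needs $n\mu\gtrsim c\sqrt d/\|\hat\Sigma\|_{\rm op}$.

**The two costs multiply.** In the upper bounds of [1], the adversarial budget and the dimension enter through almost separate terms. Table 1 shows that the true cost contains their product. The dataset consists of $K$ orthonormal vectors, half of each label, each repeated $n/K$ times. It is linearly separable with margin $\gamma=K^{-1/2}$, and $\kappa=\lambda=\gamma^2$.

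| Robust | Private | Sufficient $n$ | Necessary $n$ |
|:-:|:-:|:-:|:-:|
| ✗ | ✗ | $1/\gamma^2$ | |
| ✗ | ✓ | $4/(\mu\gamma^2)$ | |
| ✓ | ✗ | $1/\gamma^2$ | |
| ✓ | ✓ | $9c\sqrt d/(\mu\gamma^2)$ | $c\sqrt d/(14\mu\gamma^2)$ |

*Table 1: Sample sizes, in multiples of $K$, for expected accuracy $0.9$ when $4/\sqrt d\le c<\gamma/4$. One gradient step on the logistic loss gives the upper bounds. The lower bound holds for every equivariant full-batch noisy gradient method. See Appendix C.*

Thus (1) is tight up to a constant. On this dataset no deep network covered by the theorem improves on one step of logistic regression by more than a constant factor.

## 2 The role of the architecture, the optimizer and the spectrum

**Role of the architecture.** The bound $\Delta$ contains no parameter count, learning rate or clipping norm. It also limits smoothness. Suppose a binary classifier is the sign of an $L$-Lipschitz score, with $L\ge1$. Suppose that $y$ times the score is at least $1$ with probability $\mathrm{Acc}^*_0(H)+a$, where $a>0$. Such points are robust at every radius below $1/L$, so Corollary 2 gives

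$$
L\ge\sqrt a/\Delta .
$$

A private model that is confident on the basis of tail features must be steep, whatever its size.

**Role of the optimizer.** Theorem 1 uses the additive form of the update and assumes nothing about the data. If the data contain some isotropic noise, privacy alone is enough.

**Theorem 3.** *Let $\mathcal D$ be the law of $(z+w,y)$, where $(z,y)$ is arbitrary with $\|z\|\le1$, and $w\sim\mathcal N(0,\nu I)$ is independent of it. Draw the training set i.i.d. from $\mathcal D$, with $H$ fixed beforehand. Consider any learner that is $(\epsilon,\delta)$-differentially private under replacement of one example, with $\epsilon\le1$ and $\sqrt\delta\le\epsilon^2\lambda/(4D+4)$. Then the conclusions of Theorem 1 and Corollary 2 hold with*

$$
\Delta=\frac1{\sqrt{D-1}}\left(1+\frac{6n\epsilon\lambda}{\sqrt{\nu(D-2)}}\right).
$$

This is the threshold (2) again, with $\epsilon$ in place of $\mu$ and the noise length $\sqrt{\nu D}$ in place of $\omega$. To escape it, a learner must favor the true orientation of the tail in advance, as convolutions or public pretraining may do. The proof is in Appendix B.

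**Role of the spectrum.** Conversely, components above the threshold can be used robustly, however nonlinear the labels are.

**Theorem 4.** *There are a universal constant $C$ and a function $n_0$ with the following property. Let $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\lambda_0\in(0,1]$. Suppose that $\|P(x_i-x_j)\|\ge s$ whenever $y_i\ne y_j$, where $0<s\le2$, and let $c\le s/4$. If*

$$
n\mu\ge C\,\frac{c\sqrt d}{\lambda_0s}+n_0(\lambda_0s),
$$

*then an equivariant, full-batch, two-step noisy gradient method has expected robust training accuracy at least $0.9$. The method depends only on $n,d,\mu,c$ and $\lambda_0s$.*

The term $n_0$ is independent of $d$. It is exponential in a power of $1/(\lambda_0 s)$ and pays for fitting arbitrary labels. For large $d$, the thresholds in (2) and Theorem 4 agree up to a factor of order $\omega s$.

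For example, take any balanced unit-norm dataset that is isotropic in a $K$-dimensional subspace and whose classes are a constant distance $s$ apart. For fixed $K$ and $0<c\le s/4$, the critical value of $n\mu$ is $\Theta(cK\sqrt d)$ as $d\to\infty$. The proof is in Appendix C.

## 3 Discussion

The closest lower bounds are those of Ghazi, Kumar, Manurangsi and Nguyen [7]. They construct hard distributions on which robust learning of halfspaces needs $\Omega(d/\epsilon)$ examples under pure privacy, and $\Omega(\sqrt d/\epsilon)$ for proper learners under approximate privacy. Theorem 1 concerns the dataset at hand and allows arbitrary decision boundaries. Tursynbek et al. [8] observed experimentally that private networks are less robust. Xu and Chen [9] study the effect through upper bounds on the adversarial loss of two-layer networks on a synthetic distribution.

Concentration of measure forces adversarial examples when the data are concentrated [10, 11], or when the network is random and untrained. For the latter, Daniely [12] uses isoperimetry on the rotation group, which is the starting point here. The law of robustness of Bubeck and Sellke [13] assumes isoperimetric data and noisy labels, and it weakens as parameters are added. Lower bounds from equivariance appear in [5, 6], and for noisy gradient descent in [14].

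The new technical ingredient is Lemma 7. Group privacy bounds the information in a full-batch run by $O(n^2\mu^2)$ [15]. Lemma 7 gains a factor $\kappa$, which can be as small as $1/D$, and this gain makes Table 1 tight. Its proof combines three known tools: conditioning on a random subset of variables [16], a Brascamp–Lieb inequality on the rotation group [17], and determinantal sampling [18, 19]. Theorem 3 uses the score attack [20] and the passage from Fisher information to mutual information by a log-Sobolev inequality [21]. The first step in Theorem 4 is a noisy sketch in the spirit of [22].

The results have limits. When all training tails are nonzero, (1) is vacuous once $n\mu$ exceeds order $d^{3/2}$. Convolutional networks and $\ell_\infty$ adversarial training, which [1] use in their experiments, are not equivariant, so they are covered only after a random rotation. A sharp law for $\ell_\infty$ perturbations is left open.

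## A Proof of the spectral law for noisy gradient methods

We first show that $Y$ carries little information about $O$. We then show that this information is spread thinly over test points, and convert it into a bound on margins.

Identify $\mathcal G$ with $SO(D)$ acting on $H^\perp$. For a subspace $E\subset H^\perp$, let $P_E$ be the projection onto $E$ and $O|_E$ the restriction of $O$ to $E$. Mutual information is written $\mathsf I$ and measured in nats.

**Information on subspaces.** The first lemma is the entropy form of an inequality from [17]. We include a proof.

**Lemma 5.** *Let $O$ be uniform on $SO(D)$ and let $Y$ be any random variable. If a finite measure $\pi$ on subspaces satisfies $\int P_E\,d\pi(E)\preceq\alpha I$, then*

$$
\int \mathsf I(O|_E;Y)\,d\pi(E)\le2\alpha\,\mathsf I(O;Y).
$$

*Proof.* Give $SO(D)$ the Frobenius metric and the Haar probability measure. Regard $\nabla h(O)$ as the skew matrix satisfying $\frac{d}{ds}h(Oe^{sA})|_{s=0}=\langle\nabla h(O),A\rangle$ for all skew $A$.

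For a density $h$, put $h_E(O)=\int h(OR)\,dR$, where $R$ is uniform among rotations that fix $E$ pointwise. This is the density of the marginal $O|_E$.

Let $\Pi_EA=A-(I-P_E)A(I-P_E)$. This projects orthogonally onto the complement of the Lie algebra of those rotations, and it commutes with conjugation by them. Since $h_E$ is invariant under them, for smooth positive $h$ we have

$$
\nabla h_E(O)=\Pi_E\nabla h_E(O)=\int R\,\big[\Pi_E\nabla h(OR)\big]R^\top dR .
$$

Cauchy–Schwarz gives

$$
\int\frac{\|\nabla h_E\|_F^2}{h_E}\le\int\frac{\|\Pi_E\nabla h\|_F^2}{h}.
$$

For skew $A$ we have $\|\Pi_EA\|_F^2\le\|P_EA\|_F^2+\|AP_E\|_F^2=2\operatorname{tr}(A^\top P_EA)$. Hence the Fisher information $J(h)=\int\|\nabla h\|_F^2/h$ satisfies

$$
\int J(h_E)\,d\pi(E)\le2\alpha J(h).
$$

Now let $h$ be any density of finite entropy, and let $h^t$ be its heat flow. The flow commutes with right translations, so $(h^t)_E=(h_E)^t$. De Bruijn's identity $\int h\log h=\int_0^\infty J(h^t)\,dt$ therefore gives the same inequality for entropies. Apply it to the posterior density of $O$ given $Y$, and average over $Y$. ∎

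**A random subset of the training set.** We need a subset that predicts every sum over the data, yet whose span captures only a small part of any fixed direction. Independent sampling can fail the second requirement, because two nearly equal examples span their difference. Determinantal sampling meets both.

**Lemma 6.** *Let $N=\{i:u_i\ne0\}$ be nonempty. There is a random set $S\subset N$, with $p_i=\Pr(i\in S)>0$ and $E_S=\operatorname{span}\{u_i:i\in S\}$, such that:*

1. *$\mathbb E\,P_{E_S}\preceq I/4$.*
2. *For all vectors $g_i$ of norm at most $k$,*

$$
\mathbb E\Big\|\sum_{i\in N}g_i-\sum_{i\in S}g_i/p_i\Big\|^2\le4n^2\kappa k^2 .
$$

*Proof.* Let $G$ be the Gram matrix of $(u_i)_{i\in N}$ and let $M=\sum_i u_iu_i^\top$. Both have operator norm $n\kappa$. Put $\tau=3n\kappa$, and choose $S$ with probability $\det(G_S/\tau)/\det(I+G/\tau)$, where $G_S$ is the principal submatrix on $S$.

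For part 1 we derive a formula from [19]. Append a vector $v$ to the family $(u_i)$, and sum the principal minors that contain it. This gives

$$
\sum_S\det(G_S/\tau)\frac{\operatorname{dist}(v,E_S)^2}{\tau}
=\det\!\Big(I+\frac{M+vv^\top}\tau\Big)-\det\!\Big(I+\frac M\tau\Big).
$$

The right side equals $\det(I+M/\tau)\,v^\top(M+\tau I)^{-1}v$. Since $\det(I+M/\tau)=\det(I+G/\tau)$, we obtain

$$
\mathbb E\,P_{E_S}=M(M+\tau I)^{-1}\preceq I/4 .
$$

For part 2, put $\Gamma=G(G+\tau I)^{-1}$. By [18], $p_i=\Gamma_{ii}$ and $\Pr(i,j\in S)=p_ip_j-\Gamma_{ij}^2$ for $i\ne j$. The indicators of $S$ therefore have covariance matrix

$$
\operatorname{diag}(p)-\Gamma\circ\Gamma\preceq\operatorname{diag}(p),
$$

by the Schur product theorem. So the expectation in part 2 is at most $\sum_i\|g_i\|^2/p_i$. Finally, $\Gamma\succeq G/(4n\kappa)$ and $G_{ii}=1$, so $p_i\ge1/(4n\kappa)$. ∎

**Information in the whole run.**

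**Lemma 7.** *In the setting of Theorem 1, $\mathsf I(O;Y)\le4n^2\mu^2\kappa'$.*

*Proof.* Draw $S$ as in Lemma 6, independently of $O$ and of the run. If $N$ is empty, take $S$ empty. For each fixed value of $S$, the chain rule gives

$$
\mathsf I(O;Y)=\mathsf I(O|_{E_S};Y)+\sum_{t=1}^T\mathsf I\big(O;Y_t\,\big|\,O|_{E_S},Y_{<t}\big). \tag{4}
$$

Write $g_i=g_{t,i}(Y_{<t};Ox_i,y_i)$. If $i\notin N$, then $Ox_i=x_i$. If $i\in S$, then $Ox_i=P_Hx_i+\|Qx_i\|Ou_i$ is determined by $O|_{E_S}$. Hence

$$
\hat g=q\Big(\sum_{i\notin N}g_i+\sum_{i\in S}g_i/p_i\Big)
$$

is a function of the variables conditioned on in the $t$-th term of (4).

That term is at most the expected KL divergence of the law of $Y_t$ given $(O,Y_{<t})$ from $\mathcal N(\hat g,\sigma^2k_t^2I)$. By convexity of KL divergence over the batch, this is at most

$$
\frac{\mathbb E\big\|\sum_{i\in B_t}g_i-\hat g\big\|^2}{2\sigma^2k_t^2}.
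$$

Now average over $S$. The batch $B_t$, the set $S$ and the family $(g_i)$ are mutually independent, because $S$ plays no part in training. The batch contributes variance at most $q(1-q)nk_t^2$. By Lemma 6(2), $S$ contributes at most $4q^2n^2\kappa k_t^2$. The sum in (4) therefore has average at most

$$
\frac{T\,\big[q(1-q)n+4q^2n^2\kappa\big]}{2\sigma^2}=2n^2\mu^2\kappa' .
$$

By Lemmas 5 and 6(1), the first term of (4) has average at most $\frac12\mathsf I(O;Y)$. Comparing each $Y_t$ with a centered Gaussian shows that $\mathsf I(O;Y)\le Tn^2/(2\sigma^2)<\infty$. We may therefore subtract $\frac12\mathsf I(O;Y)$ from both sides, which proves the lemma. ∎

**From information to margins.**

**Lemma 8.** *Let $O$ be uniform on $\mathcal G$, let $f$ be a function of any random variable $Y$, and let $(x,y)\sim\mathcal D$ be independent of $(O,Y)$. Then*

$$
\Big(\mathbb E\big[F(Ox,y)-\bar F(x,y)\big]^2\Big)^{1/2}\le\frac{1+2\sqrt{\lambda\,\mathsf I(O;Y)}}{\sqrt{D-1}} .
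$$

*Proof.* The function $F(\cdot,y)$ is a truncated signed distance, so it is $1$-Lipschitz. Points with $Qx=0$ contribute nothing. Fix $(x,y)$ with $Qx\ne0$, and set

$$
u=\frac{Qx}{\|Qx\|},\qquad b^2=\frac{\|Qx\|^2}{D-1},\qquad \mathsf I_x=\mathsf I(Ou;Y).
$$

For each value of $Y$, the function

$$
\varphi_Y(v)=F(P_Hx+\|Qx\|v,\,y)-\bar F(x,y)
$$

on the unit sphere of $H^\perp$ has mean zero and is $\|Qx\|$-Lipschitz. Concentration on the sphere [23] gives $\mathbb E_ve^{\theta\varphi_Y(v)}\le e^{\theta^2b^2/2}$ for all real $\theta$. Averaging over a Gaussian $\theta$ gives

$$
\mathbb E_ve^{a\varphi_Y(v)^2/(2b^2)}\le(1-a)^{-1/2},\qquad0<a<1 .
$$

Apply the Donsker–Varadhan inequality to the joint law of $(Ou,Y)$ and the product of its marginals:

$$
\mathbb E\,\varphi_Y(Ou)^2\le\frac{b^2}a\Big(2\mathsf I_x+\log\frac1{1-a}\Big).
$$

Take $a=r/(1+r)$ with $r>\sqrt{2\mathsf I_x}$. Since $\log(1+r)\le r$, the right side is at most $b^2(1+r)^2$. Letting $r$ decrease gives

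$$
\mathbb E\,\varphi_Y(Ou)^2\le b^2\big(1+\sqrt{2\mathsf I_x}\big)^2 .
$$

Next apply Lemma 5 to the lines spanned by $Qx$, weighted by $\|Qx\|^2\,d\mathcal D$. It gives $\mathbb E_x\big[\|Qx\|^2\mathsf I_x\big]\le2\lambda\,\mathsf I(O;Y)$. Minkowski's inequality and $\mathbb E\|Qx\|^2\le1$ finish the proof. ∎

**Proof of Theorem 1.** Lemmas 7 and 8 give (1). For $O\in\mathcal G$, the classifier $f\circ O$ has margin $F(Ox,y)$ at $(x,y)$, and its averaged margin there is $\bar F(x,y)$. For an equivariant method, $f\circ O$ has the law of the classifier trained on the original data. So (1) holds with $O=I$. ∎

**Proof of Corollary 2.** For distinct labels, $F(x,y)+F(x,y')\le0$. Indeed, if $f(x)=y$, this follows from $\{f=y'\}\subset\{f\ne y\}$. The case $f(x)=y'$ is symmetric, and otherwise both terms are nonpositive. The same inequality then holds for $\bar F$, so at most one label has $\bar F(x,y)>0$.

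Let $\bar f(x)$ be that label, or a fixed default if there is none. This classifier is $\mathcal G$-invariant, so it depends only on $P_Hx$ and $\|x\|$. Also $\bar F(\cdot,y)$ is $1$-Lipschitz, being an average of such functions.

If $f$ is robust at $(Ox,y)$ with radius $c$, then $F(Ox,y)\ge c$. Unless $|F(Ox,y)-\bar F(x,y)|\ge t$, it follows that $\bar F(x,y)>c-t$. In that case $\bar f$ is robust at $(x,y)$ with radius $c-t$. By Chebyshev's inequality, the exceptional event has probability at most $\Delta^2/t^2$. ∎

## B Arbitrary private learners on data with a noise floor

We prove Theorem 3. Let $Y$ be the learner's output on $(Ox_i,y_i)_{i\le n}$, where $x_i=z_i+w_i$. By Lemma 8 and the two proofs above, it suffices to show that

$$
\mathsf I(O;Y)\le\frac{8n^2\epsilon^2\lambda}{\nu(D-2)}. \tag{5}
$$

**The score.** Given $\Xi=(z_i,y_i,Ox_i)_{i\le n}$, the posterior density of the rotation at $O'$ is proportional to $\exp\big(\sum_i\langle Ox_i,O'z_i\rangle/\nu\big)$. Its logarithmic gradient at $O'=O$ is $\sum_is_i$, where $s_i$ is the skew part of $Qw_iz_i^\top Q/\nu$. For every skew matrix $A$ on $H^\perp$,

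$$
\mathbb Es_i=0,\qquad
\mathbb E\langle s_i,A\rangle^2=\frac{\mathbb E\|AQz_i\|^2}\nu\le\frac\lambda\nu\|A\|_F^2,\qquad
\mathbb E\|s_i\|_F^4\le V:=\frac{(D+1)^2}{\nu^2}.
$$

The output depends on $O$ only through $\Xi$. So the posterior given $Y$ is a mixture of these densities, and its logarithmic gradient at $O$ is $\sum_im_i$, where $m_i=\mathbb E[s_i\mid O,Y]$.

The Ricci curvature of $SO(D)$ is $(D-2)/4$ [24]. The Bakry–Émery inequality [23] then gives $\int h\log h\le2J(h)/(D-2)$ for every density $h$. Therefore

$$
\mathsf I(O;Y)\le\frac2{D-2}\,\mathbb E\Big\|\sum_im_i\Big\|_F^2\le\frac{2n}{D-2}\sum_i\mathbb E\|m_i\|_F^2. \tag{6}
$$

**Using privacy.** Fix $O$ and $i$, and put $a=\mathbb E\|m_i(Y)\|_F^2$. Let $Y'$ be the output after example $i$ is replaced by an independent copy. Define $U=\langle m_i(Y),s_i\rangle$ and $U'=\langle m_i(Y'),s_i\rangle$. The output $Y'$ has the law of $Y$ and is independent of $s_i$, so

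$$
\mathbb EU=a,\qquad\mathbb EU'=0,\qquad\mathbb E|U'|\le\sqrt{a\lambda/\nu}.
$$

By Jensen's inequality and Cauchy–Schwarz, both $U$ and $U'$ have second moment at most $V$.

Truncating either variable to $[-B,B]$ changes its mean by at most $V/(4B)$. Integrating the privacy inequality over the upper and lower tails up to $B$ gives

$$
a\le(e^\epsilon-1)\sqrt{a\lambda/\nu}+2\delta B+\frac V{2B}.
$$

The infimum over $B$ of the last two terms is $2\sqrt{\delta V}$. The first term is at most $a/2+(e^\epsilon-1)^2\lambda/(2\nu)$. Hence

$$
a\le(e^\epsilon-1)^2\frac\lambda\nu+\frac{4\sqrt\delta\,(D+1)}\nu\le\frac{4\epsilon^2\lambda}\nu ,
$$

by the assumptions on $\epsilon$ and $\delta$. Substituting into (6) proves (5). ∎

## C Matching upper bounds

**Proof of Table 1.** At $\theta=0$, the vector $-y_ix_i/2$ is a subgradient of both the nominal and the adversarial logistic loss. One full-batch step with clipping norm $1/2$ gives a positive multiple of

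$$
\theta=\sum_iy_ix_i+\xi/\mu,\qquad\xi\sim\mathcal N(0,I_d).
$$

Without noise, every example has margin $\gamma>c$. This proves the two non-private rows.

With noise, $y_j\langle\theta,x_j\rangle\sim\mathcal N(n\gamma^2,\mu^{-2})$. If $n\mu\gamma^2\ge4$, this is at least $n\gamma^2/2$ with probability at least $0.97$. This proves the second row.

The range of $c$ forces $d\ge4$, so $\Pr(\|\xi\|>2\sqrt d)\le(4e^{-3})^{d/2}\le0.04$. With probability at least $0.93$, the margin at $x_j$ is therefore at least

$$
\frac{n\gamma^2/2}{n\gamma+2\sqrt d/\mu}\ge\min\Big\{\frac\gamma4,\ \frac{n\mu\gamma^2}{8\sqrt d}\Big\}.
$$

This exceeds $c$ when $n\ge9c\sqrt d/(\mu\gamma^2)$.

For the lower bound, (3) and accuracy $0.9$ imply

$$
1+4n\mu\gamma^2\ge c\sqrt{0.4(d-1)}\ge0.54\,c\sqrt d .
$$

Since $1\le c\sqrt d/4$, we get $n\mu\gamma^2\ge c\sqrt d/14$. ∎

**Proof of Theorem 4.** Put $\beta=\lambda_0s\le2$, $\sigma=\sqrt2/\mu$ and $p=\lceil C_1/\beta^2\rceil$, where $C_1$ is a large universal constant. The seed is a $p\times d$ matrix $W$ with independent $\mathcal N(0,1/p)$ entries.

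*First step.* Example $i$ contributes $Wx_ix_i^\top$, clipped to Frobenius norm $2$. Dividing the noisy sum by $n$ gives

$$
A=W\hat\Sigma+B+Z .
$$

Here $B$ is the clipping error, and $Z$ has independent centered Gaussian entries of variance $8/(n\mu)^2$. For a universal constant $C_2$,

$$
\mathbb E\sup_{\|v\|\le3}\Big|\|W\hat\Sigma v\|-\|\hat\Sigma v\|\Big|\le\frac{C_2}{\sqrt p},\qquad
\mathbb E\|B\|_{\rm op}\le\frac1{2p},\qquad
\mathbb E\|Z\|_{\rm op}\le\frac{\sqrt8(\sqrt d+\sqrt p)}{n\mu}.
$$

The first estimate is the matrix deviation inequality [25, Theorem 9.1.1]. It bounds the expected supremum by a constant times $p^{-1/2}$ times the Gaussian width of $\{\hat\Sigma v:\|v\|\le3\}$, and this width is at most $3\|\hat\Sigma\|_F\le3$. The second follows from $(r-2)_+\le(r^2-1)^2/4$ for $r\ge0$, together with $\mathbb E(\|Wu\|^2-1)^2=2/p$ for unit $u$. The third is the standard bound on the norm of a Gaussian matrix.

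Take $C_1$, $C$ and $n_0$ large enough. By Markov's inequality, with probability at least $0.97$ all of the following hold:

- the supremum above is at most $\beta/10$;
- $\|B\|_{\rm op}\le\beta/30$;
- $c\|Z\|_{\rm op}\le\beta/20$.

Call this event $\mathcal E$. Call example $i$ *good* if $\|Zx_i\|\le\beta/20$. The number $n_{\rm bad}$ of other examples satisfies $\mathbb En_{\rm bad}/n\le3200p/(\beta n\mu)^2$.

Let $i,j$ be good examples with opposite labels, and let $v=x_i+\delta-x_j-\delta'$ with $\|\delta\|,\|\delta'\|\le c$. Then $\|v\|\le3$ and

$$
\|\hat\Sigma v\|\ge\lambda_0\|Pv\|\ge\lambda_0(s-2c)\ge\beta/2 .
$$

On $\mathcal E$ there are four errors, each at most $\beta/10$: the distortion by $W$, and the terms $Bv$, $Z(\delta-\delta')$ and $Z(x_i-x_j)$. Hence $\|Av\|\ge\beta/10$. The same estimates give $\|A(x_i+\delta)\|\le3$ for every good $i$.

*Second step.* Fix a partition of the ball of radius $3$ in $\mathbb R^p$ into $M=M(\beta)$ cells of diameter less than $\beta/10$. Example $i$ contributes $y_i$ times the indicator vector of the cells that meet $\{A(x_i+\delta):\|\delta\|\le c\}$. This vector has norm at most $k_2=\sqrt M$.

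Label each cell by the sign of its noisy total. Let $f(x)$ be the label of the cell containing $Ax$, with a default label outside the ball. The largest absolute noise coordinate $\zeta$ satisfies $\mathbb E\zeta\le\sigma M$.

On $\mathcal E$, all good examples that vote in a given cell have the same label. The cell can disagree with them only if there are at most $n_{\rm bad}+\zeta$ of them. So at most $M(n_{\rm bad}+\zeta)$ good examples fail to be robustly classified. The expected robust training error is therefore at most

$$
0.03+\frac{3200\,p\,(M+1)}{(\beta n\mu)^2}+\frac{\sqrt2\,M^2}{n\mu},
$$

which is below $0.1$ once $n\mu\ge n_0(\beta)$.

Finally, rotate the data by $O$ and replace $W$ and $Z$ by $WO^\top$ and $ZO^\top$, which have the same laws. Then $A$ becomes $AO^\top$ and every vote is unchanged. The method is therefore equivariant. ∎
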